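# Hölderian error bounds for robust low-rank matrix recovery: Three orders at rank one, every rational order at rank two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which orders of the Hölderian error bound occur for the robust low-rank objective $\|X-UV\|_1$ with arbitrary data $X\in\mathbb R^{m\times n}$. At rank one, the exact order is always $1$, $1/2$ or $1/3$, whatever the size of $X$, and all three values occur. The same trichotomy holds at local minimizers and for the matrix completion and nonnegative variants. At each rank $r\ge2$, the exact orders are precisely the rational numbers in $(0,1]$. For generic data, only $1$ and $1/2$ remain, and the order $1/2$ persists on an open set of data whenever $r\le\min\{m,n\}-2$. On this open set, the model violates the error bound assumption used to analyze projected subgradient methods for paraconvex functions.

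**Keywords:** Hölderian error bound, Robust low-rank matrix recovery, Paraconvex functions, Sharpness, Semialgebraic optimization.

**Mathematics Subject Classification:** 90C26, 90C31, 49J52, 15A23, 14P10.

## 1 Introduction

Error bounds govern the speed of subgradient methods. For weakly convex functions, sharp growth away from the solution set gives local linear convergence [5]. Rahimi, Ghaderi, Moreau and Ahookhosh [15] extended this theory to $\nu$-paraconvex functions, $0<\nu\le1$, that satisfy the Hölderian error bound (HEB)
$$
\mu\operatorname{dist}^{1/\delta}(x;\mathcal X^*)\le f(x)-f^*
$$
with $1/(1+\nu)<\delta\le1$. Here $\mathcal X^*$ is the solution set and $f^*$ the optimal value. They obtain linear rates for $\delta=1$ and sublinear rates for $\delta<1$. Their main application is
$$
\min_{U\in\mathbb R^{m\times r},\ V\in\mathbb R^{r\times n}} f(U,V):=\|X-UV\|_1, \tag{1.1}
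$$
where the norm is taken entrywise. This objective is $1$-paraconvex, so the theory requires $\delta>1/2$. As noted in [15], a local HEB holds because $f$ is semialgebraic, but that argument does not identify the order. We ask: *which orders does problem (1.1) actually have?*

The closest results concern structured data. Sharpness is known for recovery models with a low-rank signal, suitable measurements and sparse outliers [4, 13]. The landscape of (1.1) with $r=\operatorname{rank}X=1$ is studied in [10]. Josz and Ouyang [11] compute Kurdyka–Łojasiewicz exponents for several factorization problems, including (1.1) in cases where $X$ can be fitted exactly, and sharp worst-case exponents for deep factorizations are given in [7].

Images and rating matrices usually cannot be fitted exactly. For arbitrary $X$, problem (1.1) is NP-hard already at rank one [8], and general error bounds for polynomial systems, such as [12], give orders that decay exponentially with the number of variables. Generic quadratic growth is known for semialgebraic composite problems when a generic linear term is also added to the objective [6]. Perturbing $X$ in (1.1) supplies no such term.

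### 1.1 Contribution

For $\operatorname{rank}X\ge r$, let $\delta_r(X)$ be the largest $\delta\in(0,1]$ for which (1.1) satisfies the HEB on every bounded set. Our results are the following.

(i) **Three orders at rank one.** Every nonzero matrix satisfies
$$\delta_1(X)\in\{1,\tfrac12,\tfrac13\}$$
(Theorem 3.3), and each value occurs (Proposition 4.2 and Example 5.2). The trichotomy holds at every local minimizer, for every continuous piecewise affine entrywise loss, with or without nonnegativity constraints. We are not aware of an earlier bound on this order that holds for all data and is independent of $m$ and $n$.

(ii) **Two orders for generic data.** Outside a proper algebraic subset of $\mathbb R^{m\times n}$, one has $\delta_r(X)\in\{1,\frac12\}$ (Theorem 4.1). If $r\le\min\{m,n\}-2$, both values occur on nonempty open sets (Proposition 4.2).

(iii) **Every rational order from rank two on.** For each $r\ge2$, the values of $\delta_r$ over matrices of all sizes form exactly the set $\mathbb Q\cap(0,1]$ (Theorem 5.4).

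### 1.2 Organization

Section 2 defines the exact order and gives two reductions. Section 3 proves the rank-one trichotomy, and Section 4 treats generic data. Section 5 constructs matrices of prescribed order. Section 6 draws the consequences for subgradient methods.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for entrywise norms, $e_i$ for coordinate vectors, and $\mathbf 1$ for a vector of ones. The set of matrices of rank at most $r$ is $\mathcal M_r$. The matrices with the same rank as $Z$ form a smooth manifold, whose tangent vectors at $Z$ are the matrices $PZ+ZP'$. The letters $c$ and $K$ denote positive constants that may change from line to line.

We use standard properties of semialgebraic sets, such as semialgebraic choice and generic smoothness [2], together with two published results.

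**Fact 2.1** (Łojasiewicz exponent [2, 3]). *Let $h\ge0$ be continuous and semialgebraic on a compact semialgebraic set, with nonempty zero set $S$. There is a largest $\delta\in(0,1]$ such that $h\ge\mu\operatorname{dist}^{1/\delta}(\cdot\,;S)$ for some $\mu>0$, and it is rational.*

**Fact 2.2** (Sard theorem for set-valued maps [9]). *Let $\Gamma:\mathbb R^k\rightrightarrows\mathbb R^l$ have a closed semialgebraic graph. For every $X$ outside a proper algebraic set and every $\bar Z\in\Gamma(X)$, the map $\Gamma^{-1}$ is metrically regular at $(\bar Z,X)$. In particular,*
$$\operatorname{dist}(Z';\Gamma(X))\le K\|X'-X\|$$
*for all $(X',Z')$ near $(X,\bar Z)$ with $Z'\in\Gamma(X')$.*

### 2.2 The exact order of the Hölderian error bound

**Definition 2.3.** Let $h$ be continuous on a closed set $D$, with minimum $h^*$ and set of minimizers $S\neq\emptyset$. We say that $h$ *admits the order* $\delta\in(0,1]$ if on each bounded subset of $D$ one has $\mu\operatorname{dist}^{1/\delta}(x;S)\le h(x)-h^*$ for some $\mu>0$. The largest such $\delta$ is the *exact order* of $h$.

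By compactness, it suffices to check the inequality near each minimizer. The admitted orders are unchanged by bi-Lipschitz changes of variables.

It is often convenient to work with the product $Z=UV$. Put $g(Z):=\|X-Z\|_1$ on $\mathcal M_r$, and let $\mathcal Z^*$ be its set of minimizers, which is nonempty and compact.

**Lemma 2.4 (Factors and products).** *Let $\operatorname{rank}X\ge r$. Every $Z\in\mathcal Z^*$ has rank $r$. The functions $f$ and $g$ have the same exact order $\delta_r(X)$, and this number is rational.*

*Proof.* If $\operatorname{rank}Z<r$, then $Z\ne X$. Correcting one wrong entry of $Z$ lowers $g$ and stays in $\mathcal M_r$. This proves the first claim.

Hence $(U,V)\mapsto UV$ is a submersion onto the rank-$r$ manifold near each minimizer of $f$. In suitable local coordinates it is a projection, and $\mathcal X^*$ is the preimage of $\mathcal Z^*$. Thus $\operatorname{dist}((U,V);\mathcal X^*)$ and $\operatorname{dist}(UV;\mathcal Z^*)$ are locally comparable. Finally, apply Fact 2.1 to $g-f^*$ on the compact set $\{g\le f^*+1\}$. ∎

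**Lemma 2.5 (Reduction to a subset).** *Let $h$ be continuous on a closed set $D$, and suppose that it attains its minimum $h_0$ over a closed subset $\mathcal N$. Assume that for some $c>0$ and every $x\in D$ with $h(x)\le h_0+1$, there is $x'\in\mathcal N$ with*
$$h(x)-h_0\ge c\,\big(h(x')-h_0+\|x-x'\|\big).$$
*Then $h$ and $h|_{\mathcal N}$ have the same minimizers and admit the same orders.*

*Proof.* The inequality shows that $h\ge h_0$ and that all minimizers lie in $\mathcal N$. Call their set $S$. An order of $h$ is clearly an order of $h|_{\mathcal N}$. The converse follows from $\operatorname{dist}(x;S)\le\|x-x'\|+\operatorname{dist}(x';S)$ and $\|x-x'\|\le1/c$. ∎

## 3 Error bounds at rank one

Near a minimizer, a rank-one objective is smooth on each of finitely many cones. We first study the function that describes it on one such cone.

### 3.1 A model function on the orthant

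Fix $C\in\mathbb R^{N\times N}$. For small $q\in\mathbb R^N_+$, put $\sigma_0=0$ and
$$
\sigma_i=q_1+\dots+q_i,\qquad t_i=\frac1{1-\sigma_i},\qquad \tau_i=t_{i-1}t_i,\qquad p_i=t_i-t_{i-1}=\tau_iq_i .
$$
Thus $p$ and $q$ are the increments of $t$ and of $-1/t$. Define
$$
\Phi(q):=\sum_{i,j}C_{ij}p_iq_j=A(q)+B(q)+O(\|q\|^4), \tag{3.1}
$$
where
$$
A(q)=\sum_{i,j}C_{ij}q_iq_j,\qquad B(q)=\sum_{i,j}C_{ij}(\sigma_{i-1}+\sigma_i)q_iq_j .
$$
Setting some coordinates to zero gives a function of the same form, with $C$ replaced by a principal submatrix.

Call $i$ and $j$ *linked*, written $i\sim j$, if $C_{ij}\ne0$ or $C_{ji}\ne0$. The case $i=j$ is allowed. Set
$$d(q):=\max_{i\sim j}\min\{q_i,q_j\},$$
with $d=0$ if $C=0$. Clearly $\Phi$ vanishes wherever $d$ does.

Throughout this subsection we assume that **$\Phi\ge0$ near the origin of $\mathbb R^N_+$**. Then $A\ge0$ on $\mathbb R_+^N$, and $B\ge0$ at each zero of $A$ in $\mathbb R^N_+$. The next lemma is the main step. It says that terms of degree four or more are never the first to be positive along a ray.

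**Lemma 3.1 (Rigidity).** *If $q\in\mathbb R^N_+$ and $A(q)=B(q)=0$, then $d(q)=0$.*

*Proof.* After restricting to the support of $q$, we may assume that all $q_i>0$, and we must show that $C=0$.

View $\mathbb R^{N+1}$, indexed by $0,\dots,N$, as an algebra under entrywise operations. Write the bilinear form
$$C[x,y]:=\sum_{i,j}C_{ij}(x_i-x_{i-1})(y_j-y_{j-1})$$
as $Q+W$, with $Q$ symmetric and $W$ antisymmetric. Both vanish when one argument is constant. Let $\mathcal C$ be the open cone of strictly increasing vectors.

For small $x\in\mathcal C$, the vector $t=x+\sqrt{1+x^2}$ is increasing and close to $\mathbf 1$, and $-1/t=x-\sqrt{1+x^2}$. The number $C[t,-1/t]$ is unchanged when $t$ is divided by $t_0$, so it is a value of $\Phi$ near the origin. Expanding the square root gives
$$
0\le Q[x,x]+W[x^2,x]-\tfrac14Q[x^2,x^2]-\tfrac14W[x^4,x]+O(\|x\|^6). \tag{3.2}
$$

*Step 1: two subspaces.* The vector $\sigma$ of partial sums of $q$ lies in $\mathcal C$, and $Q[\sigma,\sigma]=A(q)=0$. By (3.2), the quadratic form of $Q$ is nonnegative on $\mathcal C$, so it has a local minimum at $\sigma$. Hence $Q$ is positive semidefinite and $\sigma\in\mathcal L:=\ker Q$.

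Let $T(x):=W[x^2,x]$. By (3.2), $T\ge0$ on $\mathcal L\cap\mathcal C$. Also $T(\sigma)=C[\sigma^2,\sigma]=B(q)=0$. At each zero $x\in\mathcal L\cap\mathcal C$ of $T$, the Hessian $H_x$ of $T|_{\mathcal L}$ is positive semidefinite. Put
$$\mathcal K:=\ker H_\sigma\subseteq\mathcal L .$$
Since $T(\sigma+s\mathbf 1)=T(\sigma+s\sigma)=0$ for all $s$, we have $\mathbf 1,\sigma\in\mathcal K$.

For $y\in\mathcal K$, Taylor's formula gives $T(\sigma+sy)=s^3T(y)$. This is nonnegative for small $s$ of both signs, so $T=0$ on $\mathcal K$. (This is a known feature of local minima of cubics; see [1].) If $x\in\mathcal K$ is close to $\sigma$, it follows that $\mathcal K\subseteq\ker H_x$. Since $\operatorname{rank}H_x\ge\operatorname{rank}H_\sigma$, we obtain $\ker H_x=\mathcal K$.

*Step 2: squares.* Fix $x\in\mathcal K$ close to $\sigma$. For arbitrary $y\in\mathbb R^{N+1}$, insert $sx+s^2y$ in (3.2) and let $s\downarrow0$. The coefficients of $s^2$ and $s^3$ vanish, and that of $s^4$ gives
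$$Q[y,y]+DT(x)y-\tfrac14Q[x^2,x^2]\ge0 .$$
Taking $y=0$ shows that $x^2\in\mathcal L$. Taking $y$ small then shows that
$$DT(x)y=2W[xy,x]+W[x^2,y]=0\qquad\text{for all }y.$$
The choice $y=x^3$ yields $W[x^3,x^2]=2W[x^4,x]$. Therefore the coefficient of $s^2$ in $T(x+sx^2)$ is
$$
\tfrac12H_x[x^2,x^2]=W[x^4,x]+2W[x^3,x^2]=5W[x^4,x]. \tag{3.3}
$$
On the other hand, insert $sx$ in (3.2). All coefficients below degree five vanish, so $W[x^4,x]\le0$. Since $H_x$ is positive semidefinite, (3.3) forces $x^2\in\ker H_x=\mathcal K$.

*Step 3: conclusion.* Squaring maps an open subset of $\mathcal K$ into $\mathcal K$. Being polynomial, it maps all of $\mathcal K$ into $\mathcal K$, so $\mathcal K$ is a subalgebra by polarization. It contains $\mathbf 1$ and the vector $\sigma$, whose entries are distinct. Lagrange interpolation gives $\mathcal K=\mathbb R^{N+1}$. Thus $Q=0$ and $T=0$. Finally,
$$T(e_i+se_j)=(s-s^2)W[e_i,e_j]\qquad(i\ne j),$$
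so $W=0$. Hence $C=0$. ∎

Lemma 3.1 controls rays. An error bound also requires control of points whose coordinates have very different sizes.

**Proposition 3.2 (Growth of the model).** *The following hold near the origin of $\mathbb R^N_+$.*

*(a) $\Phi(q)\ge c\,d(q)^3$.*

*(b) If $A>0$ at every point of $\mathbb R^N_+$ where $d>0$, then $\Phi(q)\ge c\,d(q)^2$.*

*Proof.* We begin with two estimates for an index $j$ with $C_{jj}=0$.

First, let $i\sim j$ and $\kappa_{ij}(q):=C_{ij}\tau_i+C_{ji}\tau_j$. We claim that, near the origin,
$$
\kappa_{ij}\ge cq_j,\qquad\text{and}\qquad \kappa_{ij}\ge c\ \text{ if }C_{ij}+C_{ji}>0. \tag{3.4}
$$
On the face spanned by $e_i$ and $e_j$, we have $\Phi=C_{ii}\tau_iq_i^2+\kappa_{ij}q_iq_j$. Dividing by $q_i$ and letting $q_i\downarrow0$ gives $\kappa_{ij}(se_j)\ge0$ for small $s>0$. Hence $C_{ij}+C_{ji}\ge0$. If this sum is positive, (3.4) follows by continuity. If it is zero, then $\kappa_{ij}=C_{ji}(\tau_j-\tau_i)$ with $C_{ji}\ne0$. For every small $q$, we have $\tau_j-\tau_i\ge q_j$ when $i<j$, and $\tau_i-\tau_j\ge q_j$ when $i>j$. The sign at $se_j$ now gives $\kappa_{ij}\ge|C_{ji}|q_j$.

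Second, put $M_j(z):=\sum_{i>j}\sum_kC_{ik}z_iz_k$. We claim that, for $z\ge0$ with $z_j=0$,
$$
M_j(z)\ge-KA(z)-K\|z\|\sum_{i\sim j}z_i. \tag{3.5}
$$
Suppose first that $z_i=0$ for all $i\sim j$. For a fixed small $\varepsilon>0$,
$$0\le\lim_{s\downarrow0}s^{-2}\Phi(\varepsilon e_j+sz)=A(z)+\big((1-\varepsilon)^{-2}-1\big)M_j(z).$$
For general $z$, setting the coordinates linked to $j$ to zero changes $A$ and $M_j$ by at most $K\|z\|\sum_{i\sim j}z_i$. This proves (3.5).

Now consider a sequence $q\to0$ with $\rho:=d(q)>0$. It suffices to show that $\Phi(q)/\rho^3$, or $\Phi(q)/\rho^2$ in case (b), does not tend to zero. Pass to a subsequence along which each $q_i/\rho$ converges in $[0,\infty]$ and $\rho=q_{i_0}\le q_{j_0}$ for a fixed pair $i_0\sim j_0$. Let
$$J:=\{j:q_j/\rho\to\infty\}.$$
No two indices of $J$ are linked, and $C_{jj}=0$ for $j\in J$. Let $z$ be $q$ with the coordinates in $J$ set to zero, and let $\bar z:=\lim z/\rho$. Then
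$$
\Phi(q)=\sum_{i,k}C_{ik}\tau_iz_iz_k+R,\qquad R:=\sum_{j\in J}\sum_{i\sim j}\kappa_{ij}z_iq_j .
$$

For $i\notin J$, put $w_i=\sum_{j\in J,\,j<i}q_j$, and let $\zeta$ be the vector of partial sums of $z$. Then
$$\tau_i=(1-w_i)^{-2}+\zeta_{i-1}+\zeta_i+o(\rho).$$
By telescoping, $(1-w_i)^{-2}=1+\sum_{j\in J,\,j<i}\omega_j$, where $0\le\omega_j\le3q_j$ and $\omega_j$ does not depend on $i$. Consequently,
$$\Phi(q)=A(z)+\sum_{j\in J}\omega_jM_j(z)+B(z)+R+o(\rho^3).$$
By (3.5), the middle sum is at least $-o(1)A(z)-K\rho\sum_{j\in J}\sum_{i\sim j}z_iq_j$. By (3.4) and $\rho=o(q_j)$, the last term is at most $o(1)R$ in absolute value. Thus, eventually,
$$
\Phi(q)\ge\tfrac12A(z)+B(z)+\tfrac12R-o(\rho^3), \tag{3.6}
$$
where $A(z)\ge0$, every term of $R$ is nonnegative, and $B(z)=O(\rho^3)$. There are two cases.

*Case (i): $d(\bar z)>0$.* If $A(\bar z)>0$, as is always true in (b), then (3.6) gives $\Phi(q)\ge c\rho^2$. Otherwise Lemma 3.1 gives $B(\bar z)>0$, and $\Phi(q)\ge c\rho^3$.

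*Case (ii): $d(\bar z)=0$.* Since $\bar z_{i_0}=1$, we must have $j_0\in J$ and $C_{i_0i_0}=0$. By (3.4), $R\ge c\rho q_{j_0}^2$, so $\Phi(q)/\rho^3\to\infty$. In (b), we also have
$$C_{i_0j_0}+C_{j_0i_0}=A(e_{i_0}+e_{j_0})>0.$$
Then $R\ge c\rho q_{j_0}$, and $\Phi(q)/\rho^2\to\infty$. ∎

### 3.2 The three orders

The following statement covers the rank-one cases of (1.1), robust matrix completion, and robust nonnegative factorization.

**Theorem 3.3 (Rank-one trichotomy).** *Let*
$$f(u,v)=\sum_{i,j}\varphi_{ij}(u_iv_j),$$
*where each $\varphi_{ij}:\mathbb R\to\mathbb R$ is continuous and piecewise affine with finitely many pieces. Let the domain be $\mathbb R^m\times\mathbb R^n$ or $\mathbb R_+^m\times\mathbb R_+^n$. Let $(\bar u,\bar v)$ be a local minimizer with value $\bar f$, and put $S=\{f=\bar f\}$. Then there is a largest $\delta\in(0,1]$ such that*
$$\mu\operatorname{dist}^{1/\delta}((u,v);S)\le f(u,v)-\bar f$$
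*holds near $(\bar u,\bar v)$ for some $\mu>0$, and it equals $1$, $1/2$ or $1/3$. In particular, $\delta_1(X)\in\{1,\frac12,\frac13\}$ for every $X\ne0$.*

*Proof.* *Step 1: chambers.* Replace $u_i$ by $u_i/\bar u_i$ when $\bar u_i\ne0$, and $v_j$ by $\bar v_j/v_j$ when $\bar v_j\ne0$. Call these new coordinates $t_0,\dots,t_N$, and keep the other coordinates. This is a smooth local change of variables.

A *chamber* is obtained by fixing a weak ordering $t_0\le\dots\le t_N$, after relabelling, and a sign for each remaining coordinate. Chambers are closed polyhedral cones with apex at the given point. Locally, the domain is a finite union of them. On a chamber, no difference $u_iv_j-\bar u_i\bar v_j$ changes sign. So, near the apex, $f$ is an affine function of the products $u_iv_j$.

*Step 2: normal form.* Fix a chamber. The rescaling $(u,v)\mapsto(u/t_0,t_0v)$ preserves $f$ and makes $t_0=1$. After rescaling, let $p$ and $q$ be the increments of $t$ and $-1/t$. Let $\xi$ and $\eta$ collect the absolute values of those $u_i$ and $v_j$, respectively, that vanish at the apex. Then $x=(q,\xi,\eta)\ge0$ and the original $t_0$ are smooth coordinates on the chamber, and its faces correspond to coordinate faces. If $(\bar u,\bar v)=0$, omit $t$, $p$, $q$ and the rescaling.

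Each rescaled $u_i$ is affine in $(p,\xi)$, and each rescaled $v_j$ is affine in $(q,\eta)$. The identity $p_i/t_{i-1}=q_it_i$ reads
$$p_i=q_i+p_i\sum_{j<i}q_j+q_i\sum_{j\le i}p_j .$$
Using it to remove the terms linear in $p$, we obtain
$$
f-\bar f=\langle a,x\rangle+\Phi(q)+\sum\alpha_{ij}\xi_iq_j+\sum\beta_{ij}p_i\eta_j+\sum\gamma_{ij}\xi_i\eta_j, \tag{3.7}
$$
with $\Phi$ of the form (3.1).

*Step 3: lower bound.* Local minimality gives $a\ge0$. Let $x^+$ collect the coordinates with $a_k>0$, and $x^0$ the others. Near the apex, setting $x^+$ to zero lowers $f$ by at least $c\|x^+\|$.

Restrict (3.7) to the face $x^+=0$. There $\Phi\ge0$ near the origin, as one sees by taking $\xi=\eta=0$. The surviving coefficients $\alpha_{ij},\beta_{ij},\gamma_{ij}$ are nonnegative. For example, if only $\xi_i$ and $q_j$ are nonzero, then $f-\bar f=\alpha_{ij}\xi_iq_j+O(q_j^2)$, and we let $q_j\downarrow0$.

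On this face, extend the relation $\sim$ by linking the two variables in each of these additional monomials with a positive coefficient, where $p_i$ counts as $q_i$. Define $d(x^0)$ accordingly. Assign to the chamber the number

- $k=1$, if there are no links;
- $k=3$, if $A(q)=0<d(q)$ for some $q\ge0$ on this face;
- $k=2$, otherwise.

Proposition 3.2 and $p_i\ge q_i$ give
$$
f-\bar f\ge c\,\big(\|x^+\|+d(x^0)^k\big). \tag{3.8}
$$
Conversely, $f=\bar f$ when $x^+=0$ and $d(x^0)=0$. Such a point is reached by setting to zero $x^+$ and all coordinates of $x^0$ not exceeding $d(x^0)$. Hence $f-\bar f\ge c\operatorname{dist}^k(\cdot\,;S)$ on the chamber. Also, near the apex, $S$ meets the chamber in a union of faces.

*Step 4: exactness.* Let $k$ now be the maximum over all chambers. We have proved the bound with $\delta=1/k$, and there is nothing more to show if $k=1$. Otherwise, choose a chamber attaining $k$. If $k=2$, let $y=e_i+e_j$ for a linked pair. If $k=3$, let $y=(q,0,0)$ with $A(q)=0<d(q)$. Along the curve $x=sy$, $t_0=1$, we have $f-\bar f=O(s^k)$.

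In the coordinates of Step 1, the set $S$ agrees locally with a closed cone. The initial direction of this curve lies in the relative interior of a face, and $f>\bar f$ on that relative interior by (3.8). The direction is therefore outside the cone, and the distance from the curve to $S$ is at least $cs$. So no order larger than $1/k$ is possible.

The last assertion follows by taking the smallest of these orders over all global minimizers. ∎

## 4 Error bounds for generic data

We now allow any rank $1\le r<\min\{m,n\}$ and perturb only the data.

**Theorem 4.1 (Generic dichotomy).** *For all $X$ outside a proper algebraic subset of $\mathbb R^{m\times n}$, one has $\delta_r(X)\in\{1,\frac12\}$.*

*Proof.* Let $\vartheta(X):=\min_{Z\in\mathcal M_r}\|X-Z\|_1$. Let $\Gamma(X)$ be the set of $Z\in\mathcal M_r$ for which some $Y$ satisfies
$$
\|Y\|_\infty\le1,\qquad YZ^T=0,\qquad Z^TY=0,\qquad\langle Y,X-Z\rangle=\|X-Z\|_1. \tag{4.1}
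$$
For each of the finitely many cones $F\subseteq\mathbb R^{m\times n}$ that are products of copies of $\{0\}$, $\mathbb R_+$ and $\mathbb R_-$, put $\Gamma_F(X):=\mathcal M_r\cap(X-F)$. All these maps have closed semialgebraic graphs. Outside a proper algebraic set, $X$ has full rank, $\vartheta$ is $C^2$ near $X$, and Fact 2.2 applies to $\Gamma$ and to every $\Gamma_F$. Fix such an $X$.

*Step 1: $g$ takes finitely many values on $\Gamma(X)$.* Otherwise semialgebraic choice gives a $C^1$ curve $Z(s)\in\Gamma(X)$ of constant rank with $g(Z(s))=s$. Let $Y$ satisfy (4.1) at $Z(s_0)$. Then $s\ge\langle Y,X-Z(s)\rangle$, with equality at $s_0$. Differentiation gives $1=-\langle Y,\dot Z(s_0)\rangle$. But (4.1) makes $Y$ orthogonal to every tangent vector $PZ+ZP'$, a contradiction.

*Step 2: the order $1/2$ is admitted.* From now on let $Y:=\nabla\vartheta(X)$. The function $\vartheta$ is positively homogeneous and $1$-Lipschitz for $\|\cdot\|_1$. Hence $\langle Y,X\rangle=\vartheta(X)$ and $\|Y\|_\infty\le1$. Put
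$$\psi(R):=\|R\|_1-\langle Y,R\rangle .$$
Entry by entry, one sees that $F:=\{\psi=0\}$ is one of the cones above and that $\psi\ge c\operatorname{dist}(\cdot\,;F)$.

Let $Z\in\mathcal M_r$ be close to some $\bar Z\in\mathcal Z^*$. Put $R=X-Z$ and $\varepsilon=g(Z)-\vartheta(X)$. If $Z_1\in\mathcal M_r$ and $E:=Z_1+R_1-X$ is small, then
$$\vartheta(X)+\langle Y,E\rangle-K\|E\|^2\le\vartheta(X+E)\le\|R_1\|_1 .$$
Apply this with $(Z_1,R_1)$ equal to
$$(Z+sPZ,\ R),\qquad(Z+sZP',\ R),\qquad(Z,\ (1-s)R),$$
where $\|P\|,\|P'\|\le1$ and $s>0$ is small. Each of $s\langle Y,PZ\rangle$, $s\langle Y,ZP'\rangle$ and $s\psi(R)$ is then at most $\varepsilon+Ks^2$. Taking $s=\sqrt\varepsilon$, or $s\downarrow0$ if $\varepsilon=0$, gives
$$
\|YZ^T\|+\|Z^TY\|+\psi(R)\le K\sqrt\varepsilon. \tag{4.2}
$$
In particular, this one matrix $Y$ satisfies (4.1) at every minimizer, and $\mathcal Z^*\subseteq\Gamma(X)\cap\Gamma_F(X)$.

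Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto $\ker Y^T$ and $\ker Y$. Put $Z'=\Pi_1Z\Pi_2$, and let $R'$ be the projection of $R$ onto $F$. Then $Z'\in\Gamma(Z'+R')$, and (4.2) gives $\|Z-Z'\|+\|R-R'\|\le K\sqrt\varepsilon$. By Fact 2.2, some $Z''\in\Gamma(X)$ lies within $K\sqrt\varepsilon$ of $Z$. By Step 1, $Z''$ is a minimizer once $Z$ is close enough to $\bar Z$. Thus $\operatorname{dist}(Z;\mathcal Z^*)\le K\sqrt\varepsilon$.

*Step 3: an order above $1/2$ implies the order $1$.* We have
$$
g(Z)-\vartheta(X)=\psi(X-Z)-\langle Y,Z\rangle. \tag{4.3}
$$
On the rank-$r$ manifold, the function $\langle Y,\cdot\rangle$ and its differential vanish at every minimizer. Hence $|\langle Y,Z\rangle|\le K\operatorname{dist}^2(Z;\mathcal Z^*)$ near $\bar Z$.

Suppose that an order $\delta>1/2$ is admitted. Then (4.3) forces $\psi(X-Z)>0$ at every nonoptimal $Z$ near $\bar Z$. So $\Gamma_F(X)$ and $\mathcal Z^*$ agree near $\bar Z$. Since $Z\in\Gamma_F(Z+R')$, Fact 2.2 gives
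$$\operatorname{dist}(Z;\mathcal Z^*)\le K\|R-R'\|\le K\psi(X-Z).$$
Substituting this in (4.3) proves the order $1$. ∎

The second alternative cannot be removed by perturbing the data.

**Proposition 4.2 (Both generic orders occur).** *The set $\{X:\delta_r(X)=1\}$ has nonempty interior in $\mathbb R^{m\times n}$. If $r\le\min\{m,n\}-2$, so does $\{X:\delta_r(X)=\frac12\}$.*

*Proof.* *Step 1: raising the rank.* Put $\delta_0\equiv1$, the exact order on $\mathcal M_0=\{0\}$. For $\lambda,\lambda_0\neq0$, write
$$
X=\begin{pmatrix}\lambda_0&b_0^T\\ a_0&X_1+a_0b_0^T/\lambda_0\end{pmatrix},\qquad
Z=\begin{pmatrix}\lambda&b^T\\ a&Z_1+ab^T/\lambda\end{pmatrix}.
$$
Then $Z\in\mathcal M_r$ if and only if $Z_1\in\mathcal M_{r-1}$. Let $a_0,b_0,X_1$ range over bounded sets, with $\operatorname{rank}X_1\ge r-1$, and let $\lambda_0$ be large.

If $g(Z)\le\|X_1\|_1+1$, then $\rho:=|\lambda-\lambda_0|+\|a-a_0\|_1+\|b-b_0\|_1$ is bounded, and
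$$\|ab^T/\lambda-a_0b_0^T/\lambda_0\|_1\le K\rho/\lambda_0\le\rho/2 .$$
Replacing $(\lambda,a,b)$ by $(\lambda_0,a_0,b_0)$ therefore lowers $g$ by at least $\rho/2$ and moves $Z$ by at most $2\rho$. Lemma 2.5 gives $\delta_r(X)=\delta_{r-1}(X_1)$.

Thus an open set with a given order for $(m-1,n-1,r-1)$ yields one for $(m,n,r)$. This proves the first claim and reduces the second to $r=1$ and $m,n\ge3$.

*Step 2: rank one.* Put $\bar u=(4,4,\frac5{m-2}\mathbf 1)$, $\bar v=(4,4,\frac5{n-2}\mathbf 1)$, $\bar Z=\bar u\bar v^T$, and
$$
H=\begin{pmatrix}-\frac14&-1&\mathbf 1^T\\[1mm] -1&\frac{11}{16}&\frac14\mathbf 1^T\\[1mm] \mathbf 1&\frac14\mathbf 1&-\mathbf 1\mathbf 1^T\end{pmatrix}.
$$
Then $H\bar v=0$ and $\bar u^TH=0$. Let $\Omega=\{(i,j):|H_{ij}|<1\}$. The entries $Z_\Omega$ and $\lambda=Z_{12}$ are coordinates on $\mathcal M_1$ near $\bar Z$. In these coordinates,
$$\ell(Z):=\sum_{(i,j)\notin\Omega}H_{ij}Z_{ij}=\alpha\lambda+\frac\beta\lambda+\gamma,$$
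where $\gamma$ depends only on $Z_\Omega$, and
$$\alpha=\frac{\sum_{j\ge3}Z_{2j}}{Z_{22}}-1,\qquad\beta=Z_{11}\Big(\sum_{i\ge3}Z_{i2}-Z_{22}\Big).$$
At $\bar Z$, we have $\alpha=1/4$, $\beta=64$ and $\lambda=16=\sqrt{\beta/\alpha}$. Since $H$ is normal to $\mathcal M_1$ at $\bar Z$, the partial derivative of $\ell$ with respect to $Z_{ij}$, $(i,j)\in\Omega$, equals $-H_{ij}$ there. Fix a coordinate box $\mathcal U$ around $\bar Z$ on which these derivatives have modulus at most $3/4$.

Let $\bar X$ equal $\bar Z$ on $\Omega$ and $\bar Z-\varepsilon H$ off $\Omega$. Fix $\varepsilon>0$ so small that, for all $X$ near $\bar X$, every minimizer lies in $\mathcal U$. On $\mathcal U$,
$$
g(Z)\ge\ell(Z)-\ell(X)+\|Z_\Omega-X_\Omega\|_1
\ge\alpha\lambda+\frac\beta\lambda+\gamma-\ell(X)+\tfrac14\|Z_\Omega-X_\Omega\|_1,
$$
where $\alpha,\beta,\gamma$ are now evaluated at $X_\Omega$.

The right side has a unique minimizer $Z^*$, given by $Z_\Omega=X_\Omega$ and $\lambda=\sqrt{\beta/\alpha}$, and it grows at least quadratically near $Z^*$. As $X\to\bar X$, we have $Z^*\to\bar Z$, so $H_{ij}(Z^*_{ij}-X_{ij})>0$ off $\Omega$. Both inequalities are therefore equalities on the curve $Z_\Omega=X_\Omega$ near $Z^*$. Hence $Z^*$ is the unique minimizer of $g$, and the exact order is $1/2$ for all $X$ near $\bar X$. ∎

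## 5 Matrices with a prescribed order

### 5.1 Box constraints and the order one third

We first show that box constraints on the factors can be encoded in the data.

**Lemma 5.1 (Encoding boxes).** *Let $Y\in\mathbb R^{m\times n}$, and let $U^-\le U^+$ and $V^-\le V^+$ entrywise. For all large $\Lambda$, the matrix*
$$
X=\begin{pmatrix}\Lambda^2I_r&\Lambda^2I_r&\Lambda V^-\\ \Lambda^2I_r&\Lambda^2I_r&\Lambda V^+\\ \Lambda U^-&\Lambda U^+&Y\end{pmatrix}
$$
*has $\delta_r(X)$ equal to the exact order of $\|Y-UV\|_1$ on the box $U^-\le U\le U^+$, $V^-\le V\le V^+$.*

*Proof.* Divide the first $2r$ rows and the first $2r$ columns of $Z\in\mathcal M_r$ by $\Lambda$, and call the resulting blocks $Z_{ab}$. With $e:=\sum_{a,b\le2}\|I_r-Z_{ab}\|_1$,
$$
g=\Lambda^2e+\Lambda\big(\|V^--Z_{13}\|_1+\|V^+-Z_{23}\|_1+\|U^--Z_{31}\|_1+\|U^+-Z_{32}\|_1\big)+\|Y-Z_{33}\|_1 .
$$
Let $\mathcal N$ consist of the matrices whose rescaled form is $(I_r,I_r,U^T)^T(I_r,I_r,V)$ with $(U,V)$ in the box. This set is bi-Lipschitz equivalent to the box. On it,
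$$g=\Lambda w+\|Y-UV\|_1,\qquad w:=\|U^+-U^-\|_1+\|V^+-V^-\|_1 .$$

Suppose that $g(Z)\le\min_{\mathcal N}g+1$. With constants independent of $\Lambda$, we get $e\le K/\Lambda$, and $U:=Z_{31}$ and $V:=Z_{13}$ are bounded. For large $\Lambda$, the block $Z_{11}$ is invertible, so $Z_{ab}=Z_{a1}Z_{11}^{-1}Z_{1b}$. Thus $Z_{23}$, $Z_{32}$ and $Z_{33}$ differ by $O(e)$ from $V$, $U$ and $UV$, respectively.

Let $(U',V')$ be the projection of $(U,V)$ onto the box, and let $Z'\in\mathcal N$ be the corresponding matrix. Put $\rho=\|U-U'\|_1+\|V-V'\|_1$. Then
$$g(Z)\ge g(Z')+(\Lambda^2-K\Lambda)e+(2\Lambda-K)\rho .$$
For a fixed large $\Lambda$, the distance $\|Z-Z'\|$ is at most a constant times $e+\rho$. Lemma 2.5 applies. ∎

**Example 5.2 (Order one third).** Take $r=1$ and
$$Y=\begin{pmatrix}0&1&2\\1&2&0\\2&0&1\end{pmatrix},\qquad u_1,v_1\in[1,\tfrac54],\quad u_2,v_2\in[\tfrac45,1],\quad u_3=v_3=1 .$$
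On this box,
$$\|Y-uv^T\|_1=6+(u_1-1)(v_1-1)-(1-u_2)(1-v_2)+|1-u_1v_2|+|1-u_2v_1| .$$
Put $\rho=|v_2-1/u_1|+|u_2-1/v_1|$. The last two terms sum to at least $\rho$. Replacing $(u_2,v_2)$ by $(1/v_1,1/u_1)$ removes them and changes $(1-u_2)(1-v_2)$ by at most $\rho/5$. By Lemma 2.5, the exact order is that of
$$(u_1-1)(v_1-1)\Big(1-\frac1{u_1v_1}\Big).$$
With $a=u_1-1$ and $b=v_1-1$, this function is comparable to $ab(a+b)$, and the distance to its zero set is $\min\{a,b\}$. Its exact order is $1/3$. Lemma 5.1 now gives a $5\times5$ matrix with $\delta_1(X)=1/3$.

### 5.2 Every rational order

At rank two, prescribed entries can carry out arithmetic. The idea is that of von Staudt's constructions with points and lines, which also underlie Mnëv's universality theorem [14]. We need a version in which every step solves a nonsingular linear system.

Let $y\in\mathbb R^3$ be close to $0$. A *construction* is a finite list of $\mathbb R^2$-valued functions of $y$, each labelled as a row or a column. It starts with the three *input rows* $(1+y_k,0)$. Each later member is either constant or *derived*. A derived member is the solution $w$ of
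$$\langle w,w'\rangle=c',\qquad\langle w,w''\rangle=c'',$$
where $c',c''$ are constants and $w',w''$ are earlier members with the opposite label that are linearly independent at $y=0$. A function $x$ with $x(0)\ne0$ is *available* if $(x,0)$ is a row of the list.

**Lemma 5.3 (Arithmetic).** *Let $P(0)=Q(0)=0$, and let $1+P$ and $1+Q$ be available. Then $1+P+Q$, $1-Q$ and $1+PQ$ can be made available by adding a bounded number of members, using only rational constants.*

*Proof.* Let $x$ and $z$ be available. Each line below derives a member from two members with the opposite label.

| New member | Derived from | Inner products |
|---|---|---|
| column $(1/x,0)$ | any row $(x,*)$, and $(0,1)$ | $1,\ 0$ |
| row $(x,\gamma)$, $\gamma$ constant | $(1/x,0)$ and $(0,1)$ | $1,\ \gamma$ |
| row $(x,x)$ | $(1/x,0)$ and $(1,-1)$ | $1,\ 0$ |
| column $(0,1/x)$ | $(x,x)$ and $(1,0)$ | $1,\ 0$ |
| column $(1,z)$ | $(z,-1)$ and $(1,0)$ | $0,\ 1$ |
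| row $(xz,-x)$ | $(1,z)$ and $(0,1/x)$ | $0,\ -1$ |
| row $(z,x)$ | $(1/z,0)$ and $(0,1/x)$ | $1,\ 1$ |
| column $(1,1)/(x+z)$ | $(z,x)$ and $(1,-1)$ | $1,\ 0$ |
| row $(x+z,0)$ | $(1,1)/(x+z)$ and $(0,1)$ | $1,\ 0$ |

Applying the first two lines to $(xz,-x)$ makes $xz$ available. The last two lines make $x+z$ available, provided that $x(0)+z(0)\ne0$. Nonzero constants can be made available directly. Now use
$$1+P+Q=\big((1+P)+(1+Q)\big)+(-1),\qquad 1-Q=2+(-1)(1+Q).$$
Finally, these two operations remove $P$ and $Q$ from $(1+P)(1+Q)=1+P+Q+PQ$. ∎

**Theorem 5.4 (All rational orders).** *Let $r\ge2$, and let $a\ge0$ and $b\ge1$ be integers. There is an integer matrix $X$ with $O(r+\log(a+b))$ rows and columns such that*
$$\delta_r(X)=\frac b{a+b}.$$
*Consequently, the set of values of $\delta_r$ is $\mathbb Q\cap(0,1]$.*

*Proof.* *Step 1: a function of the required order.* Put
$$P_1=y_1^ay_2,\qquad P_2=y_2+y_3-y_1^b,\qquad h=|P_1|+|P_2|$$
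on a cube $[0,\varepsilon']^3$ with $0<\varepsilon'\le1$. The zero set of $h$ is $S=\{y_2=0,\ y_3=y_1^b\}$, and
$$y_2\le\operatorname{dist}(y;S)\le2y_2+|P_2| .$$
If $|P_2|\ge y_2/2$, the distance is at most $5h$. Otherwise the distance is at most $3y_2$, and $y_1^b\ge y_2/2$, so $h\ge y_2(y_2/2)^{a/b}$. On the curve $y_3=0$, $y_2=y_1^b$, we have $h=y_2^{1+a/b}$. Hence the exact order of $h$ is $b/(a+b)$.

*Step 2: a matrix completion problem.* By Lemma 5.3 and repeated squaring, a construction of length $O(1+\log(a+b))$ makes $1+P_1$ and $1+P_2$ available. For each input row, also derive from it the column $(1/(1+y_k),0)$. Finally, append a new constant column $(1,0)$. Denote the resulting rows and columns by $U(y)$ and $V(y)$.

Let $\Omega$ consist of the row–column pairs in the defining equations, with $Y_{ij}$ the prescribed inner product. Each pair occurs only once, namely in the definition of its later member. Add to $\Omega$ the pairs joining the last column to the rows $(1+P_1,0)$ and $(1+P_2,0)$, with $Y_{ij}=1$. For independent vector variables $u_i,v_j\in\mathbb R^2$, put
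$$G(U,V):=\sum_{(i,j)\in\Omega}|Y_{ij}-\langle u_i,v_j\rangle| .$$
Then $G(U(y),V(y))=h(y)$.

Restrict the variables to the following box. Constant members are fixed. Each derived member ranges over the square of half-width $\varepsilon$ around its value at $y=0$. Input rows range over $[1,1+\varepsilon']\times\{0\}$, where $\varepsilon'\le\varepsilon$ is so small that $(U(y),V(y))$ lies in the box for all $y\in[0,\varepsilon']^3$.

For small $\varepsilon$, all the defining $2\times2$ systems are uniformly invertible on the box. Let $y$ be read from the input rows of $U$. Induction along the list gives
$$
\|U-U(y)\|+\|V-V(y)\|\le K\,G(U,V). \tag{5.1}
$$
Subtracting the residuals of the defining equations gives
$$
\|U-U'\|\le K\big(G(U,V)+G(U',V)\big),\qquad\|V-V'\|\le K\big(G(U,V)+G(U,V')\big). \tag{5.2}
$$
For an input row in (5.2), use its equation with the column derived from it, whose first coordinate is close to $1$. The constants in (5.1) and (5.2) do not depend on $\varepsilon$.

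*Step 3: filling the missing entries.* We cancel the unwanted entries with balanced sign blocks. A related use of Hadamard blocks appears in [8]. Give each $u_i$ and $v_j$ a second copy $u_i'$ and $v_j'$, with the same box constraints. Let $L$ exceed all $|\langle u_i,v_j\rangle|$ on the box. Define $\widehat Y$ by the blocks
$$
Y_{ij}\begin{pmatrix}1&1\\1&1\end{pmatrix}\ \text{ for }(i,j)\in\Omega,\qquad
L\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\ \text{ for }(i,j)\notin\Omega .
$$
Up to an additive constant, the full $\ell_1$ loss for $\widehat Y$ equals
$$\widehat G=\Sigma-\sum_{(i,j)\notin\Omega}\langle u_i-u_i',\,v_j-v_j'\rangle,$$
where
$$\Sigma=G(U,V)+G(U,V')+G(U',V)+G(U',V').$$
By (5.2), the sum over the missing entries has modulus at most $K\varepsilon\Sigma$. Fix $\varepsilon$ so small that $\widehat G\ge\Sigma/2$.

Let $\mathcal N$ be the set of points with $U=U'=U(y)$ and $V=V'=V(y)$, where $y\in[0,\varepsilon']^3$. It is bi-Lipschitz equivalent to the cube, and $\widehat G=4h(y)$ on it. By (5.1) and (5.2), every point of the box lies within $K\Sigma$ of the point of $\mathcal N$ determined by the input rows of $U$. Since $G$ is Lipschitz, (5.1) also gives $h(y)\le K\Sigma$. By Lemma 2.5, the exact order of $\widehat G$ is $b/(a+b)$.

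*Step 4: removing the box.* Append $r-2$ coordinates fixed at zero to every vector, and apply Lemma 5.1. All parameters can be chosen rational. Multiplying $X$ by a common denominator does not change its order. The final assertion follows from Lemma 2.4. ∎

## 6 Concluding remarks

The exact orders of the robust low-rank model (1.1), over matrices of all sizes with $\operatorname{rank}X\ge r$, are as follows.

| | All data | Generic data |
|---|---|---|
| $r=1$ | $1,\ \frac12,\ \frac13$ | $1,\ \frac12$ |
| each $r\ge2$ | $\mathbb Q\cap(0,1]$ | $1,\ \frac12$ |

At rank one, an objective gap $\varepsilon$ on a bounded set always implies distance $O(\varepsilon^{1/3})$ to the solution set. At rank two, the order can be exponentially small in the size of the matrix.

These results locate the model within the theory of [15]. At rank one, and for generic data at any rank, the hypothesis $\delta>1/2$ holds only when the problem is already sharp on bounded sets. For $r\le\min\{m,n\}-2$, the hypothesis fails on an open set of data. Exact orders in the intermediate range $1/2<\delta<1$ require $r\ge2$ and nongeneric data, and then every rational value in that range occurs.

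We have not estimated the constant $\mu$, which depends on the data. Nor have we determined how likely the two generic orders are for a random matrix.
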